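\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Kron}{\mathcal K}
\newcommand{\Ks}{K^\star}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fU}{\mathfrak U}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Semidefinite Relaxations of Kronecker Preconditioning:\\
Convexity, a Logarithmic Gap, and Exact Formats}
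\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear matrix inequality (LMI) decides whether some diagonal or
block-diagonal preconditioner brings a positive-definite matrix $H$ to
condition number $K$. We determine how well LMIs can decide the same question
for real Kronecker preconditioners with factor sizes $m$ and $n$. The feasible
instances are described by a convex set in the data $(H,KH^{-1})$. We consider
every LMI that is affine in these data and accepts all feasible instances,
with any finite size and any auxiliary variables. For $r=\min\{m,n\}\ge2$, the
best guarantee such an LMI can give is that an accepted matrix has optimal
Kronecker condition number at most $K^{\Theta(\log r)}$. An explicit LMI of
polynomial size attains the exponent $2\lceil\log_2r\rceil+2$, and none attains
an exponent below $\frac1{22}\log(r/16)$. In particular, each of these LMIs
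accepts, at an absolute constant level $K$, a matrix whose optimal Kronecker
condition number is at least $r/16$. That matrix is a direct sum of five-point
Laplacians, written in Kronecker coordinates that depend on the LMI. An exact
LMI of this kind exists if and only if $r=1$ or $m=n=2$.
\end{abstract}

\noindent\textbf{Key words.} Kronecker product, structured preconditioning,
condition number, spectrahedral shadow, sum of squares, geodesic convexity

\smallskip
\noindent\textbf{MSC codes.} 14P10, 15B48, 65F08, 65F35, 90C22

\section{Introduction}

The basic question about a family of preconditioners is which condition
numbers it can reach. For diagonal and block-diagonal families, semidefinite
programming answers this question and supplies a certificate when a target is
out of reach. For Kronecker products no such formulation is known.

Let $H$ be real positive definite of order $d=mn$, put $r=\min\{m,n\}$, and set
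\[
 \Kron_{m,n}=\{A\otimes B:A\in\mathbb S^m_{++},\ B\in\mathbb S^n_{++}\},
 \qquad
 \Ks(H)=\min_{G\in\Kron_{m,n}}\kappa(G^{-1}H).
\]
Li \cite{li} showed that the minimum is attained and that $\Ks(H)\le K$ is
equivalent to the Loewner sandwich
\begin{equation}\label{eq:sandwich}
 A\otimes B\preceq H\preceq K\,(A\otimes B).
\end{equation}
The diagonal and block sandwiches are LMIs. The sandwich \eqref{eq:sandwich}
is treated in \cite{li} as a nonconvex problem, with a certificate procedure
that may abstain. We ask whether a better formulation would remove this
difference and, if not, how large the difference must be.

The nonconvexity can be removed. In the coordinates $(U,V)=(H,KH^{-1})$, the
sandwich becomes membership in a convex semialgebraic set. It is then natural
to look for an LMI in $(U,V)$ that describes this set or relaxes it tightly.
We call an LMI that accepts all feasible instances a \emph{test}. A test has
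\emph{exponent} $\alpha$ if acceptance guarantees $\Ks(H)\le K^\alpha$.

The optimal exponent grows logarithmically with $r$, and larger programs do
not improve its order. The reason is that every test, whatever its size, is no
stronger in the worst case than a sum-of-squares argument in the Cholesky
factors of $A$ and $B$. Such an argument controls those factors one dyadic
scale at a time, and it loses a power of $K$ on each of about $\log r$ scales.

\paragraph{Contributions.}
There are three results.
\begin{enumerate}
\item The optimal exponent is $\Theta(\log r)$ for $r\ge2$. The upper bound
comes from an explicit test of polynomial size (Theorem~\ref{thm:upper}). The
lower bound holds for tests of every finite size (Theorem~\ref{thm:lower}),
and it persists if the guarantee may include a prefactor as large as
$e^{\sqrt r}$.
\item An exact test exists precisely when $r=1$ or $m=n=2$. In all other
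formats, no test determines $\Ks$ within a constant factor
(Theorem~\ref{thm:exact}). This is the same threshold at which Li found that
the nearest and the best Kronecker preconditioner separate.
\item Both lower bounds follow from a reduction of arbitrary LMIs to sums of
squares on a triangular group (Theorem~\ref{thm:reduction}). For the
logarithmic bound we construct false moments by shifting a Gaussian integral
into the complex plane.
\end{enumerate}
These are statements about semidefinite formulations. They do not assert that
$\Ks$ is hard to compute.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:tests}
defines tests, and Section~\ref{sec:main} states the main theorems.
Section~\ref{sec:tools} develops the lower-bound method, and
Section~\ref{sec:discussion} discusses scope. The proofs are in
Appendices~\ref{app:tests} and~\ref{app:lower}.

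\section{Related Work}\label{sec:related}

\paragraph{Structured preconditioning.}
Semidefinite formulations of optimal diagonal scaling appear in
\cite{braatz,qu}, and fast algorithms built on them in \cite{jambulapati}.
Kronecker approximation in the Frobenius norm goes back to \cite{vanloan}.
Do\u gan, Erg\"ur, and Tsigaridas \cite{dogan} proved that the log condition
number is geodesically convex over symmetric groups of preconditioners. The
closest work is Li's \cite{li}. We take from it the sandwich
\eqref{eq:sandwich}, the geodesic convexity of $\Kron_{m,n}$, and the idea of
certifying optimality by two states with equal tensor marginals. Whether
geodesically convex problems have Euclidean convex descriptions is also
discussed in work on operator scaling \cite{allenzhu}.

\paragraph{Limits of semidefinite representation.}
Scheiderer \cite{scheiderer} found the first convex semialgebraic sets that
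are not projections of spectrahedra. Later examples include separable states
\cite{fawzi}, copositive matrices \cite{bkt}, and certain hyperbolicity cones
\cite{openai}. These theorems concern exact representation. Approximation
lower bounds such as \cite{lrs} instead restrict the size of the program. Our
bound concerns approximation, places no restriction on size, and has a
matching upper bound.

Our reduction starts from the sum-of-squares criterion of
\cite{gpt,scheiderer,fawzi}. Fractional powers enter as in Bodirsky, Kummer,
and Thom \cite[Theorem 3.15]{bkt}, whose result corresponds to a diagonal
group. Equivariant lifts are studied in \cite{fsp}, where symmetry of the lift
is assumed. Here we obtain it by a degeneration modeled on Borel's fixed-point
theorem \cite{borel}.

\paragraph{Triangular factorization.}
Logarithmic growth is familiar from triangular truncation \cite{kwapien} and
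from the perturbation theory of Cholesky factors \cite{edelman}. Our hard
instance uses the same phenomenon, through the bounded imaginary powers of a
triangular Toeplitz matrix. Shifting the exponent off the imaginary axis is
the device behind Stein's interpolation theorem \cite{stein}.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Family & Earlier result & Best LMI exponent\\
\midrule
Diagonal, block & Exact LMI \cite{braatz,qu,li} & $1$\\
Kronecker, $2\times2$ & Nearest is best \cite{li} & $1$, attained (this paper)\\
Other Kronecker, $r\ge2$ & Partial certificates \cite{li} & $\Theta(\log r)$, no exact LMI (this paper)\\
\bottomrule
\end{tabular}
\end{center}

\section{Semidefinite Tests for the Kronecker Sandwich}\label{sec:tests}

Throughout, $K\ge1$, $\log$ is the natural logarithm, $\norm\cdot$ on matrices
is the spectral norm, and $E_{jl}$ is a matrix unit.

\subsection{The convex form}

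Define
\[
 \cS=\{(U,V)\in\mathbb S^d\times\mathbb S^d:\ G\preceq U\text{ and }
 G^{-1}\preceq V\text{ for some }G\in\Kron_{m,n}\}.
\]

\begin{proposition}[Convexity]\label{prop:convex}
The set $\cS$ is convex and semialgebraic. Moreover, $\Ks(H)\le K$ if and only
if $(H,KH^{-1})\in\cS$.
\end{proposition}

For a diagonal or block family, the corresponding set is described by
$G\preceq U$ and
$\left(\begin{smallmatrix}G&I\\I&V\end{smallmatrix}\right)\succeq0$, with $G$
ranging over a linear subspace. This is the classical LMI in the new
coordinates. Keeping $(H/K,H)$ as the data would not work for Kronecker
products, since the convex hull of $\Kron_{m,n}$ contains non-Kronecker
matrices when $r\ge2$.

\subsection{Tests and exponents}

A \emph{spectrahedral shadow} is a set
$\{z:\mathcal A(z,y)\succeq0\text{ for some }y\}$, where $\mathcal A$ is an
affine map into real symmetric matrices of some finite order.

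\begin{definition}\label{def:test}
A set $\cT\subset\mathbb S^d\times\mathbb S^d$ \emph{accepts} $(H,K)$ if
$(H,KH^{-1})\in\cT$. A \emph{test} is a spectrahedral shadow that accepts
every pair with $\Ks(H)\le K$. It has \emph{exponent} $\alpha\ge1$ if every
accepted pair satisfies $\Ks(H)\le K^\alpha$, and it is \emph{exact} if it has
exponent $1$. Let $\alpha_{m,n}$ be the infimum of the exponents of all tests.
\end{definition}

For a pair $h=(a,b)$ of invertible matrices of orders $m$ and $n$, write
\[
 \pi(h)=a\otimes b,\qquad
 (U,V)\cdot h=\bigl(\pi(h)^\top U\pi(h),\ \pi(h)^{-1}V\pi(h)^{-\top}\bigr).
\]
The congruence $H\mapsto\pi(h)^\top H\pi(h)$ preserves $\Ks$. Hence
$\cT\cdot h$ is a test whenever $\cT$ is.

\begin{lemma}[Monotonicity]\label{lem:mono}
If $\cT$ is a test, $(U,V)\in\cT$, $U'\succ U$, and $V'\succ V$, then
$(U',V')\in\cT$.
\end{lemma}

\section{The Logarithmic Gap and the Exact Formats}\label{sec:main}

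\subsection{A dyadic test}

Assume $m\le n$, which is no restriction. For $Y\in\R^{m\times m}$ consider
\begin{equation}\label{eq:block}
 \begin{pmatrix}U&Y^\top\otimes I_n\\ Y\otimes I_n&V\end{pmatrix}\succeq0 .
\end{equation}
The \emph{dyadic test} asks for matrices $Y_1,\dots,Y_{m-1}$ and $P_k,Q_k$
$(2\le k\le m)$, each satisfying \eqref{eq:block} in place of $Y$, such that:
\begin{itemize}
\item $Y_j=\left(\begin{smallmatrix}I_j&*\\0&-I_{m-j}\end{smallmatrix}\right)$;
\item $P_k$ vanishes below row $k$;
\item $Q_k$ vanishes outside row $1$ and in columns $1,\dots,k-1$;
\item $p_k=(P_k)_{k1}$ and $q_k=(Q_k)_{1k}$ satisfy
$\left(\begin{smallmatrix}p_k&1\\1&q_k\end{smallmatrix}\right)\succeq0$.
\end{itemize}
It has $3(m-1)$ blocks of order $2mn$ and $m-1$ blocks of order two.

\begin{theorem}[Upper bound]\label{thm:upper}
The dyadic test is a test with exponent $2\lceil\log_2r\rceil+2$.
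\end{theorem}

The proof also constructs a preconditioner with this guarantee from any
feasible point of the LMI.

\subsection{A matrix that defeats every test}

Let $S_m$ be the upper shift matrix of order $m$. For an integer $\gamma\ge1$
put
\[
 T_m=(I+S_m^4)^\gamma,\qquad
 H_\gamma=T_m^\top T_m\otimes I_n+I_m\otimes T_n^\top T_n .
\]
Group the indices by residue modulo four and change signs. For $\gamma=1$ this
turns $T_m^\top T_m$ into a direct sum of second-difference matrices with one
Dirichlet end and one Neumann end. Thus $H_1$ is a direct sum of five-point
Laplacians.

\begin{theorem}[Lower bound]\label{thm:lower}
For every test $\cT$ and every integer $\gamma\ge1$, there are invertible upper
triangular matrices $a,b$ such that $H=(a\otimes b)^\top H_\gamma(a\otimes b)$
satisfies
\[
 \cT\text{ accepts }(H,e^{22\gamma})
 \qquad\text{and}\qquad
 \Ks(H)\ge\frac12\Bigl(\frac r{8\gamma}\Bigr)^{\gamma}.
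\]
\end{theorem}

\begin{corollary}[Optimal exponent]\label{cor:log}
For all $m,n$,
\[
 \max\Bigl\{1,\ \frac1{22}\log\frac r{16}\Bigr\}
 \le\alpha_{m,n}\le2\lceil\log_2r\rceil+2 .
\]
If a test guarantees only $\Ks(H)\le e^{\sqrt r}K^\alpha$ on accepted pairs,
then still $\alpha\ge\frac1{44}\log r-\frac14$.
\end{corollary}

\begin{remark}[The loss is specific to LMIs]\label{rem:trace}
The convex set $\cS$ decides the sandwich exactly. Even a closed formula has a
dimension-free guarantee. If \eqref{eq:sandwich} holds, the two partial traces
$H_A,H_B$ of $H$ have relative condition number at most $K$ with respect to $A$
and $B$. Therefore
$\Ks(H)\le\kappa((H_A\otimes H_B)^{-1}H)\le\Ks(H)^3$. For large $r$, no test
has such an exponent.
\end{remark}

\subsection{Exact formats}

\begin{theorem}[Classification]\label{thm:exact}
An exact test exists if and only if $r=1$ or $m=n=2$. In every other format,
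each test accepts pairs $(H,K)$ for which $\Ks(H)/K$ is arbitrarily large.
\end{theorem}

For $m=n=2$, let $J=J_0\otimes J_0$ with
$J_0=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. An exact test
is the existence of scalars $p,q$ with
\begin{equation}\label{eq:twobytwo}
 U\succeq\pm pJ,\qquad V\succeq\pm qJ,\qquad
 \begin{pmatrix}p&1\\1&q\end{pmatrix}\succeq0 .
\end{equation}

\section{Triangular Reduction and False Moments}\label{sec:tools}

\subsection{From arbitrary LMIs to Cholesky coordinates}

Let $\fB$ be the group of pairs $g=(a,b)$ of upper triangular matrices with
positive diagonals, and put $\Gamma(g)=(I,I)\cdot g$. Then
$\Gamma(gh)=\Gamma(g)\cdot h$ and
$\Gamma(\fB)=\{(G,G^{-1}):G\in\Kron_{m,n}\}$. Every test contains
$\Gamma(\fB)$.

Write $a=\diag(c)\,u$ and $b=\diag(c')\,v$ with $u,v$ unit upper triangular. A
\emph{Puiseux polynomial} on $\fB$ is a finite sum
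\[
 q=\sum_wq_w,\qquad q_w=c^{\xi}\,c'^{\,\xi'}\rho_w(u,v),\qquad
 w=(\xi,\xi')\in\mathbb Q^m\times\mathbb Q^n,
\]
where each $\rho_w$ is a real polynomial. We call $w$ the \emph{weight} of
$q_w$.

\begin{theorem}[Triangular reduction]\label{thm:reduction}
Let $\cT\supset\Gamma(\fB)$ be a spectrahedral shadow, and let $\mathcal C$ be
a compact set of affine functions on $\mathbb S^d\times\mathbb S^d$. Suppose
that for every $h\in\fB$, some $\ell\in\mathcal C$ is nonnegative on
$\cT\cdot h$. Then, for some $\ell\in\mathcal C$, the function
$\ell\circ\Gamma$ is a sum of squares of Puiseux polynomials.
\end{theorem}

The summands are strongly constrained. For fixed matrices $X_+,X_-$ with $d$
rows, let
\[
 F(g)=\norm{\pi(g)X_+}_F^2+\norm{\pi(g)^{-\top}X_-}_F^2,
\]
and let $\cD(F)$ be the space of Puiseux polynomials $q$ such that $q^2\le CF$
for some constant $C$.

\begin{lemma}[Weights of dominated functions]\label{lem:weights}
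Let $q\in\cD(F)$, and let $q_w\ne0$ be a component of weight $w=(\xi,\xi')$.
\begin{enumerate}
\item[(a)] We have $q_w\in\cD(F)$ and
$w\in\operatorname{conv}\{\pm(e_i,e_k)\}$. In particular,
$\norm\xi_1\le1$, $\norm{\xi'}_1\le1$, and $\sum_i\xi_i=\sum_k\xi'_k$.
\item[(b)] Let $j<l$. If $q_w$ is not invariant under the substitutions
$a\mapsto(I+tE_{jl})a$, then $\xi=(1-s)e_j-se_l$ for some $s\in[0,1]$. The same
holds for $b$ and $\xi'$.
\end{enumerate}
\end{lemma}

\subsection{False moments}

Let $\fU$ denote the group of unit upper triangular matrices whose first
superdiagonal is zero, of order $m$ or $n$. Let $u(t),v(t)$ be polynomial
curves in these two groups. Let $\cP$ be a finite-dimensional space of real
polynomials that contains $1$ and the entries of $u(t)^{\pm1}$ and
$v(t)^{\pm1}$. Give $\cP$ the inner product $\ip fg=\E f(t)g(t)$, where $t$ is
a nondegenerate Gaussian variable, and identify $\cP\otimes\cP$ with a space of
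polynomials in $(t,t')$. For a vector $f$ of polynomials and a
positive-definite operator $\Theta$, write
$\norm f_\Theta^2=\sum_i\ip{f_i}{\Theta f_i}$. Write $\norm f_0$ when
$\Theta=I$.

\begin{proposition}[Points that no LMI excludes]\label{prop:false}
Let $\Delta$ be a positive-definite operator on $\cP$ with $\Delta1=1$, and let
$\Omega=\frac12(\Delta\otimes I+I\otimes\Delta)$. Define symmetric matrices
$U_0,V_0$ by
\[
 x^\top U_0x=\norm{(u(t)\otimes v(t'))x}_\Omega^2,\qquad
 x^\top V_0x=\norm{(u(t)\otimes v(t'))^{-\top}x}_{\Omega^{-1}}^2 .
\]
For every spectrahedral shadow $\cT\supset\Gamma(\fB)$, the point $(U_0,V_0)$
lies in the closure of $\bigcup_{h\in\fB}\cT\cdot h$.
\end{proposition}

When $\Delta=I$, the pair $(U_0,V_0)$ is the true mean of $(G,G^{-1})$ for a
random Kronecker matrix $G$. The next lemma provides a $\Delta$ that is very
far from $I$ but keeps $U_0$ and $V_0$ nearly inverse to each other.

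\begin{lemma}[Gaussian shift]\label{lem:shift}
Let $\gamma\ge1$ be an integer, let $t\sim N(0,\gamma/\pi)$, and put
$\eta=e^{\pi\gamma/2}$. Let $\cP$ be the polynomials of degree less than
$\max\{m,n\}$, and let
\[
 u(t)=\exp(2t\arctan S_m^2),\qquad v(t)=\exp(2t\arctan S_n^2).
\]
There is a positive-definite $\Delta$ on $\cP$ with $\Delta1=1$ such that, for
all $x\in\R^m$,
\begin{gather}
 \norm{ux}_0^2\le2\eta\,|x|^2,\qquad
 \norm{u^{-\top}x}_0^2\le2\eta\,|x|^2,\label{eq:A}\\
 \norm{ux}_\Delta^2\le4\eta^3\,|T_mx|^2,\qquad
 \norm{u^{-\top}x}_{\Delta^{-1}}^2\le18\eta^316^\gamma\,|T_m^{-\top}x|^2 .\label{eq:B}
\end{gather}
The same bounds hold for $v$ and $T_n$, with the same $\Delta$.
\end{lemma}

\subsection{The smallest obstruction}

Let $(m,n)=(2,3)$. Fix $g_1\in O(2)$ and $g_2\in O(3)$ with no zero entries,
and put
\[
 x_\pm=(g_1\otimes g_2)(e_1\otimes e_1\pm e_2\otimes e_2).
\]
These two vectors are orthogonal and have the same tensor marginals.

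\begin{proposition}[A bound with no triangular certificate]\label{prop:small}
The function $F(g)=|\pi(g)x_+|^2+|\pi(g)^{-\top}x_-|^2$ satisfies $F\ge4$ on
$\fB$. For no $\varepsilon>0$ is $F-\varepsilon$ a sum of squares of Puiseux
polynomials.
\end{proposition}

\section{Discussion}\label{sec:discussion}

Diagonal, block, and Kronecker reachability are all convex in $(H,KH^{-1})$.
What separates the Kronecker family is semidefinite representability, and the
separation is a factor of order $\log r$ in $\log\Ks$. The lower bound covers
any hierarchy of such relaxations stopped at a finite level, even if the level
depends on $m$ and $n$.

The model matters. A test receives $(H,KH^{-1})$ affinely, and the change of
coordinates in Theorem~\ref{thm:lower} depends on the test and may be very ill
conditioned. The theorems do not cover procedures that first transform $H$
nonlinearly, for instance by whitening with its partial traces. They also do
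not cover LMIs intended only for a bounded range of condition numbers of $H$.
They show that some such step or restriction is necessary for a dimension-free
guarantee.

The constants are not optimized, and the logarithmic lower bound exceeds $1$
only when $r>16e^{22}$. For smaller formats, Theorem~\ref{thm:exact} excludes
exact and constant-factor tests, but we do not prove there that the infimum
$\alpha_{m,n}$ exceeds $1$. We also do not determine the leading constant of
$\alpha_{m,n}/\log r$.

\appendix

\section{Proofs for Convexity and the Dyadic Test}\label{app:tests}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
The inequalities $G\preceq H$ and $G^{-1}\preceq KH^{-1}$ are equivalent to
\eqref{eq:sandwich}. The set $\cS$ is a projection of a semialgebraic set, so
it is semialgebraic.

Let $G_0,G_1$ witness two points of $\cS$, and let $0\le s\le1$. The weighted
geometric mean $G=G_0\#_sG_1$ is taken factor by factor, so it lies in
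$\Kron_{m,n}$. Also $G^{-1}=G_0^{-1}\#_sG_1^{-1}$. The matrix
arithmetic--geometric mean inequality \cite{bhatia} gives
\[
 G\preceq(1-s)G_0+sG_1,\qquad G^{-1}\preceq(1-s)G_0^{-1}+sG_1^{-1}.
\]
Thus $G$ witnesses the convex combination.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
For $H\succ0$ and $s\ge\Ks(H)$, the test accepts $(sH,s)$ and $(H,s)$. It
therefore contains $(sH,H^{-1})$ and $(H,sH^{-1})$. Hence $(H,0)$ and
$(0,H^{-1})$ are recession directions of the closed convex set $\overline\cT$.
It follows that $\overline\cT$ contains the open set
$\{(U',V'):U'\succ U,\ V'\succ V\}$. A convex set and its closure have the same
interior.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Feasible instances are accepted.} Let $G=\pi^\top\pi$ witness
$(U,V)\in\cS$, where $\pi=a\otimes b$ and $(a,b)\in\fB$. If $\norm Z\le1$ and
$Y=a^{-1}Za$, then $Y\otimes I=\pi^{-1}(Z\otimes I)\pi$. At $(G,G^{-1})$, the
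matrix in \eqref{eq:block} is congruent to
$\left(\begin{smallmatrix}I&Z^\top\otimes I\\Z\otimes I&I\end{smallmatrix}\right)\succeq0$.
So \eqref{eq:block} also holds at $(U,V)$. The choices
$Z=\diag(I_j,-I_{m-j})$, $E_{k1}$, and $E_{1k}$ give $Y_j$, $P_k$, and $Q_k$ of
the required shapes, with $p_k=a_{11}/a_{kk}=1/q_k$.

\emph{Setup for an accepted pair.} Suppose $(H,K)$ is accepted. Write
$H=R^\top R$, with $R$ block upper triangular and blocks of order $n$. Taking a
Schur complement in \eqref{eq:block} gives
\begin{equation}\label{eq:normY}
 \norm{R(Y\otimes I)R^{-1}}\le\sqrt K
 \qquad\text{for }Y\in\{Y_j,P_k,Q_k\}.
\end{equation}

\emph{The pivots are nearly proportional.} Let $H_{(k)}=R_{kk}^\top R_{kk}$.
Then $y^\top H_{(k)}y$ is the minimum of $|R(e_k\otimes y+f)|^2$ over
$f\in\operatorname{span}(e_1,\dots,e_{k-1})\otimes\R^n$. The map
$P_k\otimes I$ sends $e_1\otimes y$ to a vector $p_ke_k\otimes y+f$ of this
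kind. The map $Q_k\otimes I$ sends every $e_k\otimes y+f$ to
$q_ke_1\otimes y$. By \eqref{eq:normY}, we get
$p_k^2H_{(k)}\preceq KH_{(1)}$ and $q_k^2H_{(1)}\preceq KH_{(k)}$. Put
$q_1=1$. Since $p_kq_k\ge1$,
\begin{equation}\label{eq:pivots}
 K^{-1}q_k^2H_{(1)}\preceq H_{(k)}\preceq Kq_k^2H_{(1)}\qquad(1\le k\le m).
\end{equation}

\emph{Dyadic elimination.} For an interval $\mathcal I$ of block indices, let
$R_{\mathcal I}$ be the principal submatrix of $R$ and let $D_{\mathcal I}$ be
its block diagonal. We claim that if $|\mathcal I|\le2^\nu$, there is a unit
upper triangular $u_{\mathcal I}$ of order $|\mathcal I|$ such that
\[
 N_{\mathcal I}=R_{\mathcal I}(u_{\mathcal I}\otimes I)D_{\mathcal I}^{-1}
 \quad\text{satisfies}\quad
 \norm{N_{\mathcal I}},\ \norm{N_{\mathcal I}^{-1}}\le K^{\nu/2}.
\]
This is clear for a single index. Otherwise split $\mathcal I$ after an index
$j$ into intervals $\mathcal I_1,\mathcal I_2$ of size at most $2^{\nu-1}$.

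The principal submatrix of $Y_j$ on $\mathcal I$ has the form
$Y=\left(\begin{smallmatrix}I&C\\0&-I\end{smallmatrix}\right)$. Put
$v=\left(\begin{smallmatrix}I&-C/2\\0&I\end{smallmatrix}\right)$, so that
$v^{-1}Yv=\diag(I,-I)$. For some $X$,
\[
 R_{\mathcal I}(v\otimes I)=\begin{pmatrix}I&X\\0&I\end{pmatrix}
 \diag(R_{\mathcal I_1},R_{\mathcal I_2}),
 \qquad
 R_{\mathcal I}(Y\otimes I)R_{\mathcal I}^{-1}
 =\begin{pmatrix}I&-2X\\0&-I\end{pmatrix}.
\]
The last matrix is a principal submatrix of $R(Y_j\otimes I)R^{-1}$, because
all three factors are block upper triangular. Its norm is therefore at most
$\sqrt K$. Changing signs and averaging with the identity gives
$\norm{\left(\begin{smallmatrix}I&\pm X\\0&I\end{smallmatrix}\right)}\le\sqrt K$.
With $u_{\mathcal I}=v\diag(u_{\mathcal I_1},u_{\mathcal I_2})$ we have
\[
 N_{\mathcal I}=\begin{pmatrix}I&X\\0&I\end{pmatrix}
 \diag(N_{\mathcal I_1},N_{\mathcal I_2}),
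\]
and the claim follows by induction.

Apply the claim to the full interval, with $\nu=\lceil\log_2m\rceil$, and call
the resulting matrix $u$. Together with \eqref{eq:pivots}, it gives
\[
 K^{-\nu-1}G\preceq H\preceq K^{\nu+1}G,\qquad
 G=\bigl(u^{-\top}\diag(q_k^2)\,u^{-1}\bigr)\otimes H_{(1)} .
\]
Hence $\Ks(H)\le K^{2\nu+2}$.
\end{proof}

\section{Proofs of the Lower Bounds and the Classification}\label{app:lower}

We use standard facts about semialgebraic sets \cite{bcr}. First-order
definitions preserve semialgebraicity, and semialgebraic selections exist. A
semialgebraic function of one variable is algebraic and piecewise continuous.
As $t\to\infty$, it is either eventually zero or asymptotic to $Ct^e$ with
$C\ne0$ and $e\in\mathbb Q$.

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $\cV$ be a finite-dimensional space of semialgebraic functions on $\fB$
that contains $1$. Call $\cV$ \emph{adequate} if, for each $h\in\fB$, there is
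$\ell\in\mathcal C$ such that $z\mapsto\ell(\Gamma(zh))$ is a sum of squares
from $\cV$. We find an adequate space and then make it invariant under right
translations.

\emph{Step 1: an adequate space exists.} This is the argument of
\cite{gpt,scheiderer,fawzi}. Let $\mathcal A$ be a pencil defining $\cT$.
Restrict it to the affine hull of its spectrahedron, and compress it to its
range at a relative interior point. The pencil is then strictly feasible. By
semidefinite duality, each affine function that is nonnegative on $\cT$ has the
form $\ip Q{\mathcal A}+s$ on that hull, with $Q\succeq0$ and $s\ge0$.

Choose a semialgebraic $y(z)$ with $\mathcal A(\Gamma(z),y(z))\succeq0$. Let
$\cV$ be spanned by $1$ and the entries of the square root of this matrix. If
$\ell\ge0$ on $\cT\cdot h$, then $\ell(\Gamma(zh))=\ell(\Gamma(z)\cdot h)$ is a
sum of squares from $\cV$. Thus $\cV$ is adequate.

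\emph{Step 2: one degeneration.} Let $\psi(t)$ be a coordinate subgroup of
$\fB$. This means $I+tE_{jl}$ with $j<l$, or $I+(t-1)E_{jj}$ with $t>0$, in one
of the two factors. Suppose $\cV$ is adequate and invariant under right
translation by a subgroup $\mathfrak P$ that $\psi$ normalizes. We construct an
adequate space that is invariant under both $\mathfrak P$ and $\psi$.

Let $\varphi$ be a column vector whose entries form a basis of $\cV$. Regard
each $\varphi(z\psi(t))$, $z\in\fB$, as a vector over the field of germs at
$t=\infty$ of semialgebraic functions. These vectors span a space of some
dimension $k\ge1$. Fix $k$ coordinates that determine its elements. Let
$\delta(z_1,\dots,z_k;t)$ be the determinant of the vectors
$\varphi(z_j\psi(t))$ in those coordinates.

Only finitely many growth exponents in $t$ occur among these determinants.
Indeed, $\delta$ is semialgebraic in all its arguments. Each function
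$\delta(z_1,\dots,z_k;\cdot)$ therefore satisfies a nonzero polynomial equation
of uniformly bounded degree. Two monomials of that equation must grow at the
same rate, which leaves finitely many possible exponents.

Choose $z_1,\dots,z_k$ with the largest exponent. By Cramer's rule, for each
$z$ and all sufficiently large $t$,
\begin{equation}\label{eq:lagrange}
 \varphi(z\psi(t))=\sum_{j=1}^k\lambda_j(z,t)\,\varphi(z_j\psi(t)),
\end{equation}
where $\lambda_j$ is semialgebraic and $\lambda_j(z,\cdot)$ is bounded at
infinity. The limits $\lambda_j(z)=\lim_{t\to\infty}\lambda_j(z,t)$ exist and
are semialgebraic. They satisfy $\lambda_j(z_l)=\delta_{jl}$, and they sum to
$1$ because $1\in\cV$. Let $\cV'$ be their span.

To see that $\cV'$ is adequate, fix $h$ and apply the adequacy of $\cV$ to
$\psi(t)^{-1}h$. This gives $\ell_t\in\mathcal C$ and $Q_t\succeq0$ with
\[
 \ell_t(\Gamma(zh))=\varphi(z\psi(t))^\top Q_t\,\varphi(z\psi(t))
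 \qquad(z\in\fB).
\]
By \eqref{eq:lagrange}, for each $z$ and large $t$ this equals
$\lambda(z,t)^\top\widetilde Q_t\lambda(z,t)$, where
\[
 (\widetilde Q_t)_{jl}=\varphi(z_j\psi(t))^\top Q_t\,\varphi(z_l\psi(t)).
\]
The matrix $\widetilde Q_t$ is positive semidefinite, and its diagonal entries
$\ell_t(\Gamma(z_jh))$ are bounded. Along a sequence $t\to\infty$, both
$\ell_t$ and $\widetilde Q_t$ converge. The limit writes
$\ell(\Gamma(zh))$ as a sum of squares from $\cV'$, with $\ell\in\mathcal C$.

For invariance, let $p\in\mathfrak P$. Since
$\psi(t)^{-1}p\psi(t)\in\mathfrak P$, there is a matrix $M_t$ with
$\varphi(zp\psi(t))=M_t\varphi(z\psi(t))$ for all $z$. Apply $M_t$ to
\eqref{eq:lagrange} and compare coefficients. This gives
\[
 \lambda_j(zp,t)=\sum_l\lambda_l(z,t)\lambda_j(z_lp,t)
\]
for large $t$. For $p=\psi(s)$, use \eqref{eq:lagrange} at the parameter $s+t$
or $st$. The same identity follows, with that parameter in the first factor on
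the right. In both cases the limit is
$\lambda_j(zp)=\sum_l\lambda_j(z_lp)\lambda_l(z)$. Hence $\cV'$ is invariant.

\emph{Step 3: iteration.} List the off-diagonal coordinate subgroups by
decreasing $l-j$, and then the diagonal ones. Each normalizes the group
generated by its predecessors. Step 2 therefore produces an adequate space
$\cV$ that is invariant under $\fB$.

On $\cV$, each coordinate subgroup acts by a matrix homomorphism whose entries
$\lambda_j(z_l\psi(t))$ are semialgebraic. The homomorphism is continuous
somewhere and hence everywhere. It therefore equals $\exp(tN)$ or
$\exp(N\log t)$ for a matrix $N$.

In the first case its entries are entire and algebraic, so they are
polynomials. In the second case they are algebraic in $t$ and have finitely
many branches. Then $\exp(2\pi iN\nu)=I$ for some integer $\nu\ge1$, so the
entries are linear combinations of rational powers of $t$.

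Every $(a,b)\in\fB$ is an ordered product of elements of the coordinate
subgroups. The parameters are the entries of $c,c'$ and polynomials in $u,v$.
Translating a function by this product and evaluating at the identity shows
that $\cV$ consists of Puiseux polynomials. Adequacy at $h=(I,I)$ completes the
proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
For fixed $h\in\fB$ we have $F(hg)\le C_hF(g)$. Thus $\cD(F)$ is invariant
under left translations. Distinct characters of the diagonal subgroup are
linearly independent, so $q_w$ is a linear combination of diagonal left
translates of $q$. Hence $q_w\in\cD(F)$.

For fixed $(u,v)$, the function $F$ is a nonnegative combination of the
monomials $(c_ic'_k)^{\pm2}$. Suppose $w$ lies outside the stated polytope. Fix
$(u,v)$ with $\rho_w(u,v)\ne0$ and move $(\log c,\log c')$ in a separating
direction. This contradicts $q_w^2\le CF$ and proves (a).

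For (b), use
\[
 (I+tE_{jl})\diag(c)\,u=\diag(c)\bigl(I+t(c_l/c_j)E_{jl}\bigr)u .
\]
The term of degree $\nu$ in $t$ of the translate of $q_w$ has weight
$(\xi+\nu(e_l-e_j),\xi')$. If such a term is nonzero for some $\nu\ge1$, then
by (a) both $\xi$ and $\xi+\nu(e_l-e_j)$ lie in the unit $\ell^1$ ball. Their
distance is $2\nu$. So $\nu=1$ and equality holds in the triangle inequality,
which forces $\xi=(1-s)e_j-se_l$ with $s\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Put $z_0=(U_0,V_0)$. Suppose $z_0$ has distance at least $\varepsilon>0$ from
every $\cT\cdot h$. Each of these convex sets is then separated from $z_0$ by a
function in the compact family
\[
 \{z\mapsto\ip\theta{z-z_0}-\varepsilon:\ |\theta|=1\}.
\]
By Theorem~\ref{thm:reduction}, there is an affine function
\[
 \ell(U,V)=\ip{C_+}U+\ip{C_-}V+s_0
\]
with $\ell(z_0)<0$ and $\ell\circ\Gamma=\sum_jq_j^2$. We derive the
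contradiction $\ell(z_0)\ge0$.

\emph{The form of the summands.} Each $q_j$ belongs to $\cD(F)$ for
$X_+=X_-=I$. Consider a component of weight $(\xi,\xi')$, and let
$\sigma=\sum_i\xi_i=\sum_k\xi'_k\in[-1,1]$.

Suppose $\sigma=1$. Take $(a,b)=(\lambda u,v)$ and let $\lambda\to\infty$. This
gives $\rho_w^2\le C\norm u_F^2\norm v_F^2$, so $\rho_w$ is affine in $u$ and
affine in $v$. If $\sigma=-1$, letting $\lambda\to0$ shows that $\rho_w$ is
affine in $u^{-1}$ and in $v^{-1}$.

Suppose $|\sigma|<1$, and let $l\ge j+2$. If the component were not invariant
under $a\mapsto(I+tE_{jl})a$, then $\xi=(1-s)e_j-se_l$ with $0<s<1$, by
Lemma~\ref{lem:weights}(b). The same lemma would give invariance under the
subgroups belonging to $E_{j,j+1}$ and $E_{j+1,l}$. Their commutators are the
matrices $I+tE_{jl}$, which is a contradiction. The same argument applies to
$b$. Hence $\rho_w$ is constant on $\fU\times\fU$.

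For $\lambda>0$ and $u,v\in\fU$ we therefore have
\[
 q_j(\lambda u,v)=\lambda\rho_j^+(u,v)+\lambda^{-1}\rho_j^-(u,v)
 +\sum_{|\sigma|<1}\theta_{j,\sigma}\lambda^\sigma .
\]
Here $\rho_j^+$ is biaffine in $(u,v)$, $\rho_j^-$ is biaffine in
$(u^{-1},v^{-1})$, and the $\theta_{j,\sigma}$ are constants. Let
$G=u^\top u\otimes v^\top v$ and $\theta_j=\sum_\sigma\theta_{j,\sigma}$.
Compare the coefficients of $\lambda^{\pm2}$ in $\ell\circ\Gamma=\sum_jq_j^2$,
and then set $\lambda=1$. This gives the identities
\begin{equation}\label{eq:three}
 \ip{C_\pm}{G^{\pm1}}=\sum_j(\rho_j^\pm)^2,\qquad
 s_0=\sum_j\bigl[2\rho_j^+\rho_j^-+2\theta_j(\rho_j^++\rho_j^-)+\theta_j^2\bigr]
\end{equation}
on $\fU\times\fU$.

\emph{Three different averages.} Write
$\hat\rho=\rho(u(t),v(t'))\in\cP\otimes\cP$. If $\Pi$ is a spectral projector
of $\Delta$, then
\[
 (p,p')\mapsto\ip{p(u(t))}{\Pi\,p'(u(t))}
\]
is a symmetric bilinear form on the affine functions of $u\in\fU$. Such a form
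depends linearly on the product $pp'$, because products of pairs from the basis
$\{1,u_{jl}\}$ are distinct monomials. The same holds for $v$.

The operator $\Omega$ is a linear combination of tensor products of these
projectors. Hence there is a linear functional $L_+$ on polynomials in $(u,v)$
with $L_+(\rho^2)=\norm{\hat\rho}_\Omega^2$ for every biaffine $\rho$. The
entries of $u^{-1}$ are also free coordinates on $\fU$. So there is likewise a
functional $L_-$ with $L_-(\rho^2)=\norm{\hat\rho}_{\Omega^{-1}}^2$ for every
$\rho$ that is biaffine in $(u^{-1},v^{-1})$. By definition, $L_+(G)=U_0$ and
$L_-(G^{-1})=V_0$.

Apply $L_+$, $L_-$, and the Gaussian expectation, respectively, to the three
identities in \eqref{eq:three}, and add the results. Since
$\Omega^{\pm1/2}1=1$,
\[
 \ell(z_0)=\sum_j
 \bigl\lVert\Omega^{1/2}\hat\rho_j^++\Omega^{-1/2}\hat\rho_j^-+\theta_j\bigr\rVert_0^2\ge0 .
 \qedhere
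\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Put $Z=S_m^2$ and $T=T_m=(I+Z^2)^\gamma$. Since $Z$ is nilpotent, $u(t)$ is a
real polynomial curve in $\fU$ of degree less than $m$, and
$u(t)^{-1}=u(-t)$. On the unit disk, $|\operatorname{Re}\arctan z|<\pi/4$. Von
Neumann's inequality therefore gives $\norm{u(t)}\le e^{\pi|t|/2}$ for real
$t$. Since $\E e^{\pi|t|}\le2\E e^{\pi t}=2\eta$, this proves \eqref{eq:A}.

\emph{Imaginary shifts.} For integers $|k|\le\gamma$, let
$\omega_k=4^{-\gamma}\binom{2\gamma}{\gamma+k}$. These weights are symmetric
and sum to $1$. We have $e^{2i\arctan z}=(1+iz)/(1-iz)$ and
\[
 \sum_k\omega_ke^{2ik\arctan z}=\cos^{2\gamma}(\arctan z)=(1+z^2)^{-\gamma}.
\]
Consequently,
\begin{align}
 u(t)&=\sum_k\omega_k\,u(t+ik)\,T,\label{eq:shift1}\\
 u(t+ik)^{-1}&=u(-t)\,(I-iZ)^{\gamma+k}(I+iZ)^{\gamma-k}\,T^{-1}.\label{eq:shift2}
\end{align}

\emph{A second norm.} For $g\in\cP$ put
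$\norm g_1^2=\sum_k\omega_k\E|g(t+ik)|^2$. The density $\phi$ of $t$ satisfies
\[
 |\phi(t-ik)|=e^{\pi k^2/(2\gamma)}\phi(t)\le\eta\,\phi(t).
\]
Moving the contour gives, for $f,g\in\cP$,
\[
 \E\,f(t+ik)g(t)=\int\phi(t-ik)f(t)g(t-ik)\,dt .
\]
Two applications of the Cauchy--Schwarz inequality now yield
\begin{equation}\label{eq:dual}
 \Bigl|\Bigl\langle\sum_k\omega_kf(\cdot+ik),\,g\Bigr\rangle\Bigr|
 \le\eta\,\norm f_0\norm g_1 .
\end{equation}
In particular, taking $f=1$ gives $|\E g|\le\eta\norm g_1$.

Define
\[
 \norm g_*^2=(\E g)^2+\norm{g-\E g}_1^2 .
\]
Since $\norm1_1=1$, we have $\norm g_1\le\sqrt2\norm g_*$ and
$\norm g_*\le3\eta\norm g_1$. Define $\Delta$ by
$\ip g{\Delta^{-1}g}=\norm g_*^2$. In the inner product of $\norm\cdot_*$, the
constant $1$ is a unit vector orthogonal to all mean-zero polynomials. Hence
$\Delta1=1$. This operator depends only on $\gamma$ and $\cP$.

\emph{The bounds.} The norm $\norm\cdot_\Delta$ is dual to $\norm\cdot_*$.
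Apply \eqref{eq:shift1} and \eqref{eq:dual} to each entry of $ux$. This gives
\[
 \norm{ux}_\Delta^2\le2\eta^2\norm{uTx}_0^2\le4\eta^3|Tx|^2 .
\]
All factors in \eqref{eq:shift2} commute, so
$|u(t+ik)^{-\top}x|\le e^{\pi|t|/2}4^\gamma|T^{-\top}x|$. Therefore
\[
 \norm{u^{-\top}x}_{\Delta^{-1}}^2
 \le9\eta^2\cdot2\eta\cdot16^\gamma\,|T^{-\top}x|^2 .
\]
This proves \eqref{eq:B}. The proof for $v$ is identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Acceptance.} Let $(U_0,V_0)$ be given by Proposition~\ref{prop:false},
with the data of Lemma~\ref{lem:shift}. Put $W=T_m^\top T_m$ and
$W'=T_n^\top T_n$. Each of the two terms of $\Omega$ contributes to $U_0$ a
tensor product of two quadratic forms. By \eqref{eq:A} and \eqref{eq:B},
\[
 U_0\preceq\tfrac12(2\eta)(4\eta^3)(W\otimes I+I\otimes W')=4\eta^4H_\gamma .
\]

For positive-definite $P$ and $Q$,
\begin{equation}\label{eq:parallel}
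 \ip x{(P+Q)^{-1}x}=\min_{x=x_1+x_2}
 \bigl[\ip{x_1}{P^{-1}x_1}+\ip{x_2}{Q^{-1}x_2}\bigr].
\end{equation}
Apply this to $\Omega^{-1}=2(\Delta\otimes I+I\otimes\Delta)^{-1}$, and then use
\eqref{eq:A} and \eqref{eq:B}. For every splitting $x=x_1+x_2$ in $\R^d$ we get
\[
 x^\top V_0x\le2(2\eta)(18\eta^316^\gamma)
 \bigl[x_1^\top(W^{-1}\otimes I)x_1+x_2^\top(I\otimes W'^{-1})x_2\bigr].
\]
Minimizing and using \eqref{eq:parallel} again gives
$V_0\preceq72\eta^416^\gamma H_\gamma^{-1}$.

The product of the two constants is $288(16e^{4\pi})^\gamma<e^{22\gamma}$. We
can therefore choose $K_1,K_2>0$ with $K_1K_2=e^{22\gamma}$,
$U_0\prec K_1H_\gamma$, and $V_0\prec K_2H_\gamma^{-1}$. By
Proposition~\ref{prop:false}, some test $\cT\cdot h$ contains a point that
satisfies the same strict inequalities. By Lemma~\ref{lem:mono}, it accepts
$(K_1H_\gamma,e^{22\gamma})$. Thus $\cT$ accepts $(H,e^{22\gamma})$ for
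$H=K_1\pi(h)^{-\top}H_\gamma\pi(h)^{-1}$. This matrix has the stated form, and
$\Ks(H)=\Ks(H_\gamma)$.

\emph{The true optimum.} Let $p=\lceil m/4\rceil$. Up to signs, $T_m^{-1}$
contains $(I-S_p)^{-\gamma}$ as a principal submatrix. The Rayleigh quotient of
that submatrix at the all-ones vector gives
\[
 \norm{T_m^{-1}}\ge\frac1p\binom{p+\gamma}{\gamma+1}
 \ge\frac{p^\gamma}{(\gamma+1)!}\ge\Bigl(\frac r{8\gamma}\Bigr)^\gamma=:\mu .
\]
Also $\norm{T_m}\ge1$, and the same bounds hold for $T_n$.

Choose unit eigenvectors $x_1,x_2$ of $W$ with eigenvalues $w_1\le\mu^{-2}$ and
$w_2\ge1$. Choose $y_1,y_2$ and $w'_1,w'_2$ in the same way for $W'$. Let
$G_{ij}$ denote the quadratic form of $G$ at $x_i\otimes y_j$. Every Kronecker
matrix satisfies $G_{12}G_{21}=G_{11}G_{22}$. Hence
$G\preceq H_\gamma\preceq KG$ implies
\[
 K^2\ge\frac{(w_1+w'_2)(w_2+w'_1)}{(w_1+w'_1)(w_2+w'_2)}
 \ge\frac{\mu^2}2\cdot\frac{w_2w'_2}{w_2+w'_2}\ge\frac{\mu^2}4 .
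 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
The first statement follows from Theorem~\ref{thm:upper} and from
Theorem~\ref{thm:lower} with $\gamma=1$. For the second, take
$\gamma=\lceil\sqrt r\rceil\le2\sqrt r$. Then
\[
 22\gamma\alpha\ge\gamma\log(\sqrt r/16)-\log2-\sqrt r
 \ge\gamma\bigl(\tfrac12\log r-\log16-2\bigr).
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
For Kronecker $G$, the matrix $\log G$ has the form $X\otimes I+I\otimes X'$.
Equality of the marginals gives $x_+^\top(\log G)x_+=x_-^\top(\log G)x_-$.
Since $G^{\pm1}\succeq I\pm\log G$, we obtain $F\ge|x_+|^2+|x_-|^2=4$.

Suppose $F-\varepsilon=\sum_jq_j^2$. Then every $q_j$ lies in $\cD(F)$. The
function $F$ has no component of weight zero, so
\begin{equation}\label{eq:zero}
 0=\varepsilon+\sum_jq_{j,0}^2+\sum_j\sum_{w\ne0}q_{j,w}\,q_{j,-w}.
\end{equation}
We construct two curves in $\fB$ such that, for every $q\in\cD(F)$ and
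$w\ne0$, the two limits of $q_wq_{-w}$ add to zero. Adding \eqref{eq:zero}
along the two curves then gives $0\ge2\varepsilon$, a contradiction.

\emph{The curves.} For $\beta\in\R^3_{>0}$ define $g(\beta)=(a,b)\in\fB$ by
\[
 a^\top a=g_1\diag(\beta_1^{-1},\beta_2^{-1})g_1^\top,\qquad
 b^\top b=g_2\diag(\beta)g_2^\top .
\]
The matrices $O=a^{-\top}g_1\diag(\beta_1,\beta_2)^{-1/2}$ and
$O'=b^{-\top}g_2\diag(\beta)^{1/2}$ are orthogonal. Let $M=\pi(g)x_+$ and
$N=\pi(g)^{-\top}x_-$. At $g(\beta)$,
\[
 M=(O\otimes O')(e_1\otimes e_1+e_2\otimes e_2),\qquad
 N=(O\otimes O')(e_1\otimes e_1-e_2\otimes e_2).
\]
Thus $F(g(\beta))=4$, and every element of $\cD(F)$ is bounded on these points.

The entries of $u$ and $v$ are rational functions of $\beta$. All minors of
$g_1$ and $g_2$ are nonzero. By the Cauchy--Binet formula, $c_k'^{\,2}$ is
within constant factors of the $k$th largest $\beta_j$. Likewise, $c_i^2$ is
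within constant factors of the $i$th largest of $\beta_1^{-1},\beta_2^{-1}$.

Fix real numbers $\tau_1>\tau_3>\tau_2$ that are linearly independent over
$\mathbb Q$. Our two curves are
\[
 \beta=(t^{\tau_1},t^{\tau_2},t^{\tau_3})\quad\text{and}\quad
 \beta=(t^{\tau_2},t^{\tau_1},t^{\tau_3}),\qquad t\to\infty .
\]

\emph{Vertex weights.} Let $w=(e_i,e_k)$. Set $c_i=c'_k=\lambda$, set the other
diagonal entries to $1$, and let $\lambda\to\infty$. This gives
$q_w^2\le CM_{ik}^2$. After the diagonal monomial is removed, $M_{ik}$ is
affine in each entry of $u$ and $v$ separately. A polynomial in one variable
that is bounded by the modulus of an affine function is a multiple of that
function. So $q_w/M_{ik}$ has zero derivative in every variable, and $q_w$ is a
constant multiple of $M_{ik}$. In the coordinates $u^{-1},v^{-1}$, the same
argument shows that $q_{-w}$ is a multiple of $N_{ik}$. At $g(\beta)$,
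\[
 M_{ik}N_{ik}=O_{i1}^2\,O'^{\,2}_{k1}-O_{i2}^2\,O'^{\,2}_{k2}.
\]

The first $k$ rows of $O'$ span the same space as the first $k$ rows of
$g_2\diag(\beta)^{1/2}$. Its Pl\"ucker coordinates show that this space tends
to the coordinate subspace of the $k$ largest $\beta_j$. Hence the matrix of
squared entries of $O'$ tends to a permutation matrix, and the same holds for
$O$. Passing from one curve to the other exchanges columns $1$ and $2$ of both
limits. The two limits of $M_{ik}N_{ik}$ are therefore opposite.

\emph{Other weights.} Let $w=(\xi,\xi')$ be nonzero and different from all
$\pm(e_i,e_k)$. On both curves,
\[
 c^\xi c'^{\,\xi'}\asymp
 t^{[\tau_1(\xi'_1-\xi_2)+\tau_3\xi'_2+\tau_2(\xi'_3-\xi_1)]/2}.
\]
A nonzero rational function of $\beta$ has order $t^e$, where $e$ is an integer
combination of the $\tau_j$. Since $q_w$ is bounded, it tends to zero unless
$\xi'_1-\xi_2$, $\xi'_2$, and $\xi'_3-\xi_1$ are even integers. By
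Lemma~\ref{lem:weights}(a), this can happen only if $\xi'=(\xi_2,0,\xi_1)$.
In every other case $q_wq_{-w}\to0$ on both curves.

Suppose then that $\xi'=(\xi_2,0,\xi_1)$. Because $w$ is not a vertex, neither
$\xi'$ nor $-\xi'$ has the form $(1-s)e_j-se_{j+1}$ with $s\in[0,1]$. By
Lemma~\ref{lem:weights}(b), the functions $q_{\pm w}$ do not depend on $v$. So
$q_{\pm w}=c'^{\,\pm\xi'}f_\pm(a)$ for some functions $f_\pm$.

Assume $f_+(a)f_-(a)\ne0$ for some value of $(\beta_1,\beta_2)$, and keep that
value fixed. Then $c'^{\,\xi'}$ is bounded above and away from zero for all
$\beta_3$. It has order $\beta_3^{\xi'_1/2}$ as $\beta_3\to\infty$, and order
$\beta_3^{\xi'_3/2}$ as $\beta_3\to0$. This forces $\xi'=0$ and hence $w=0$,
which was excluded. Therefore $q_wq_{-w}$ vanishes at every $g(\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If $r=1$, then $\Ks\equiv1$ and every test is exact.

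\emph{The format $2\times2$.} The matrix $J$ is a symmetric involution. If both
factors of $G_1\in\Kron_{2,2}$ have determinant one, then $JG_1J=G_1^{-1}$. So
$G_1^{-1/2}JG_1^{-1/2}$ is a symmetric involution, and $G_1\succeq\pm J$. The
same holds for $G_1^{-1}$. A witness $G=\lambda G_1$ for a point of $\cS$
therefore gives \eqref{eq:twobytwo} with $p=\lambda$ and $q=1/\lambda$.

Conversely, suppose \eqref{eq:twobytwo} accepts $(H,K)$. Put
$M=H^{-1/2}JH^{-1/2}$. Then $\norm M\le1/p$ and $\norm{M^{-1}}\le K/q$, so
$\kappa(|M|)\le K$. The matrix $G=H^{1/2}|M|H^{1/2}$ satisfies
$\kappa(G^{-1}H)\le K$ and $JG^{-1}J=G$. Thus $\log G$ anticommutes with $J$.

The space $\mathbb S^4$ is spanned by $I$, $J$, and the matrices $X\otimes X'$,
$X\otimes I$, and $I\otimes X'$, where $X,X'$ are symmetric and traceless. The
first three kinds commute with $J$, and the last two anticommute with it. Hence
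$\log G=X\otimes I+I\otimes X'$, and $G$ is Kronecker.

\emph{All remaining formats.} We may assume $m\ge2$ and $n\ge3$. Let $\cT$ be a
test. After intersecting it with $\mathbb S^d_+\times\mathbb S^d_+$, we may
assume that it consists of positive-semidefinite pairs. Let
$\iota:\R^2\otimes\R^3\to\R^m\otimes\R^n$ be the coordinate inclusion. The set
\[
 \{(\iota^\top U\iota,\ \iota^\top V\iota):(U,V)\in\cT\}
\]
is a spectrahedral shadow that contains $\Gamma(\fB)$ for the format
$2\times3$.

Fix $\varepsilon>0$. Apply Theorem~\ref{thm:reduction} to the single function
$x_+^\top Ux_++x_-^\top Vx_--\varepsilon$, and use
Proposition~\ref{prop:small}. We obtain $h\in\fB$ and $(U,V)\in\cT$ with
\[
 y_+^\top Uy_++y_-^\top Vy_-<\varepsilon,\qquad
 y_+=\iota\pi(h)x_+,\quad y_-=\iota\pi(h)^{-\top}x_- .
\]
The vectors $y_\pm$ are orthogonal. For $G\in\Kron_{m,n}$, the compression
$\iota^\top G\iota$ is Kronecker and
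$\iota^\top G^{-1}\iota\succeq(\iota^\top G\iota)^{-1}$. The bound $F\ge4$,
applied to all positive multiples of $G$, gives
\begin{equation}\label{eq:four}
 (y_+^\top Gy_+)(y_-^\top G^{-1}y_-)\ge4 .
\end{equation}

Choose $U_1\succ U$ and $V_1\succ V$ such that $s_+=y_+^\top U_1y_+$ and
$s_-=y_-^\top V_1y_-$ still satisfy $s_++s_-<\varepsilon$. Take $L\ge1$ with
$U_1\preceq LV_1^{-1}$, and set
\[
 H=U_1+\frac L{s_-}\,y_-y_-^\top,\qquad K=2L .
\]
Since $y_-y_-^\top/s_-\preceq V_1^{-1}$, we have
$U_1\preceq H\preceq KV_1^{-1}$. By Lemma~\ref{lem:mono}, the test accepts
$(H,K)$.

On the other hand, $y_+^\top Hy_+=s_+$ and $y_-^\top H^{-1}y_-\le s_-/L$. If
$G\preceq H\preceq\Ks(H)G$, then \eqref{eq:four} gives
\[
 4\le\Ks(H)\,\frac{s_+s_-}L\le\Ks(H)\,\frac{\varepsilon^2}{4L}.
\]
Thus $\Ks(H)/K\ge8/\varepsilon^2$, and $\varepsilon$ was arbitrary.
\end{proof}

\end{document}
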